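# AVERAGED STOCHASTIC GRADIENT DESCENT AT THE CRITICAL STEPSIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dimension-free risk bounds for averaged SGD in least squares require a stability margin and become vacuous as it closes. We determine what happens when there is no margin. Under two-sided fourth-moment comparisons and trace-class label noise, we identify the exact mean-square threshold $\eta_c$. We prove matching risk bounds on the whole interval $0<\eta\le\eta_c$, with constants independent of the margin. At $\eta=\eta_c$ the expected risk of the last iterate diverges, while that of the average stays bounded. It tends to zero if and only if the covariance spectrum satisfies the Bartlett–Long–Lugosi–Tsigler condition for benign overfitting of the minimum-norm interpolator. For eigenvalues $\lambda_i\sim i^{-p}$ and a broad class of designs, the critical risk converges to $2^{1-1/p}-1$ times an explicit noise level, and a Mittag-Leffler function describes the passage through the threshold. Logarithmic averaging restores consistency for every spectrum, at a rate $1/\log T$ that no deterministic linear readout can improve on power-law spectra.

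## 1 INTRODUCTION

The covariance spectrum governs both averaged stochastic gradient descent (SGD) and minimum-norm interpolation, but the two estimators ask very different things of it. With a sufficiently small constant stepsize, averaged SGD is consistent for every trace-class covariance (Zou et al., 2021). Interpolation of noisy data is consistent only for exceptional spectra. Among $\lambda_i=i^{-p}\log^{-\gamma}(i+1)$, it needs $p=1$ and $\gamma>1$ (Bartlett et al., 2020).

The stepsize restriction comes from feedback: random sample Hessians convert the current error into new noise. Anonymous (2027) separates this feedback from the averaging rule and controls it with a renewal inequality of mass $m$. The resulting variance bounds match after a warmup, up to constants that depend on $1-m$.

This leaves the upper end of the stable range unexplained. The upper and lower renewal inequalities carry different fourth-moment constants, so they become critical at different stepsizes and in general locate neither the true threshold nor the risk near it. Analyses of solvable models (Velikanov et al., 2023; Yarotsky & Velikanov, 2024) do locate the threshold, but treat feedback mass strictly below or strictly above one. We therefore ask:

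> *Does averaged SGD still learn when its stochastic feedback is exactly critical?*

The answer depends only on the spectrum, through the condition already known from interpolation. At the threshold, the noise in the iterates grows like $T/d_1(T)$, and averaging attenuates it by $d_2(T)/T$. Here $d_1$ and $d_2$ are the first- and second-order effective dimensions. The product $d_2/d_1$ is, up to constants, the variance term of a minimum-norm interpolator fitted to about $d_1(T)$ samples, capped at one.

Our contributions are the following.

- **Risk bounds without a margin.** We give two-sided bounds for every $\eta\le\eta_c$, without warmup, and show exponential divergence for every $\eta>\eta_c$. The design need not be Gaussian and the model need not be well specified.
- **An equivalence with interpolation.** Critical averaged SGD is consistent exactly on the benign spectra. For normalized features and noise with a finite fourth moment, this also holds in probability.
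- **An exact law at the threshold.** For regularly varying spectra and a class of designs that includes independent coordinates, we compute the limiting risk throughout the critical window.
- **The best readout.** At the threshold on power-law spectra, weights proportional to $1/(t+1)$ are rate-optimal among all deterministic weights, including signed ones.

## 2 Preliminaries

### 2.1 Problem setting and assumptions

We use the model of Anonymous (2027), without its stepsize condition. The feature $\mathbf x$ lies in a separable Hilbert space, and $\mathbf w^*$ minimizes $L(\mathbf w)=\frac12\mathbb E(y-\langle\mathbf x,\mathbf w\rangle)^2$. The residual $\varepsilon=y-\langle\mathbf x,\mathbf w^*\rangle$ satisfies $\mathbb E[\varepsilon\mathbf x]=0$ and may depend on $\mathbf x$.

The covariance $\mathbf H=\mathbb E[\mathbf x\otimes\mathbf x]$ is trace class, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Matrix entries refer to its eigenbasis. Set
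$$\mathbf\Sigma=\mathbb E[\varepsilon^2\mathbf x\otimes\mathbf x],\qquad \mathcal M(\mathbf C)=\mathbb E[\langle\mathbf x,\mathbf C\mathbf x\rangle\,\mathbf x\otimes\mathbf x],\qquad \mathcal N(\mathbf C)=\mathcal M(\mathbf C)-\mathbf{HCH}.$$
The following assumptions hold throughout.

**Assumption 2.1** (Fourth moments). There are $0<\beta\le\psi<\infty$ such that, for all trace-class $\mathbf C\succeq0$,
$$\beta\operatorname{tr}(\mathbf{HC})\mathbf H\preceq\mathcal N(\mathbf C)\preceq\mathcal M(\mathbf C)\preceq\psi\operatorname{tr}(\mathbf{HC})\mathbf H.$$

**Assumption 2.2** (Label noise). $0<\operatorname{tr}\mathbf\Sigma<\infty$.

Assumption 2.1 extends to bounded $\mathbf C\succeq0$ by monotone approximation. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\beta,\psi$, and refer to the semidefinite order when applied to operators. Constants $c,C$ may depend on the instance, but not on the horizon or the readout.

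### 2.2 SGD and linear readouts

With independent samples and deterministic $\mathbf e_0$, the error $\mathbf e_t=\mathbf w_t-\mathbf w^*$ follows
$$\mathbf e_{t+1}=(\mathbf I-\eta\,\mathbf x_t\otimes\mathbf x_t)\mathbf e_t+\eta\varepsilon_t\mathbf x_t.$$
Write $\mathbf e_t=\mathbf b_t+\mathbf v_t$, where $\mathbf b_t$ omits the label noise and $\mathbf v_t$ starts from zero.

A readout is a deterministic real vector $(\alpha_0,\dots,\alpha_{T-1})$ with sum one. Its risk is $R_\alpha=\frac12\mathbb E\|\sum_t\alpha_t\mathbf e_t\|_{\mathbf H}^2$. Replacing $\mathbf e_t$ by $\mathbf b_t$ or $\mathbf v_t$ defines $B_\alpha$ or $V_\alpha$, and
$$|\sqrt{R_\alpha}-\sqrt{V_\alpha}|\le\sqrt{B_\alpha}.\tag{2.1}$$
The subscript $S,M$ denotes the uniform average of the last $M$ of $T=S+M$ iterates. The subscript $T$ denotes the full average, whose error is $\bar{\mathbf e}_T$.

### 2.3 Second moments

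Let $\delta_i=\eta\lambda_i$, $a_i=1-\delta_i$, $\mathbf A=\mathbf I-\eta\mathbf H$ and $\mathcal S(\mathbf C)=\mathbf{HC}+\mathbf{CH}$. The map
$$\mathcal T(\mathbf C)=\mathbf{ACA}+\eta^2\mathcal N(\mathbf C)=\mathbf C-\eta\mathcal S(\mathbf C)+\eta^2\mathcal M(\mathbf C)$$
preserves positivity. Each of $\mathcal T,\mathcal S,\mathcal M$ is symmetric for the trace pairing. The second moments of $\mathbf b_t$ and $\mathbf v_t$ are
$$\mathbf D_t=\mathcal T^t(\mathbf e_0\otimes\mathbf e_0),\qquad \mathbf C_t=\eta^2\sum_{s<t}\mathcal T^s(\mathbf\Sigma).$$
In particular $\mathbf C_t$ and $r_t:=\operatorname{tr}(\mathbf{HC}_t)$ are nondecreasing. For $0\le s\le T-2$, put
$$\mathbf K_s=\sum_{t>s}\alpha_t\mathbf A^{t-1-s},\qquad g_s=\eta^2\operatorname{tr}(\mathbf H^2\mathbf K_s^2),\qquad \mathcal F_\alpha(\mathbf Q)=\frac{\eta^2}2\sum_s\operatorname{tr}(\mathbf{HK}_s^2\mathbf Q).$$
We use two identities of Anonymous (2027, Proposition 3.1 and Eq. (J.1)). They follow from martingale orthogonality and hold for every $\eta$:
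$$V_\alpha=\mathcal F_\alpha(\mathbf\Sigma)+\frac{\eta^2}2\sum_s\operatorname{tr}\big(\mathbf{HK}_s^2\mathcal N(\mathbf C_s)\big),\qquad B_\alpha=B_\alpha^{\rm mean}+\frac{\eta^2}2\sum_s\operatorname{tr}\big(\mathbf{HK}_s^2\mathcal N(\mathbf D_s)\big),\tag{2.2}$$
where $B_\alpha^{\rm mean}=\frac12\|\sum_t\alpha_t\mathbf A^t\mathbf e_0\|_{\mathbf H}^2$. By Assumption 2.1,
$$V_\alpha\asymp\mathcal F_\alpha(\mathbf\Sigma)+\sum_sg_sr_s,\qquad B_\alpha\asymp B_\alpha^{\rm mean}+\sum_sg_s\operatorname{tr}(\mathbf{HD}_s).\tag{2.3}$$

## 3 The Critical Stepsize and Feedback Closure

The threshold is the stepsize at which noiseless SGD conserves a quadratic form in expectation.

**Proposition 3.1** (Exact threshold). *There is a unique $\eta_c>0$ for which*
$$\mathbf{HY}+\mathbf{YH}=\eta_c\mathcal M(\mathbf Y)\tag{3.1}$$
*has a nonzero bounded solution $\mathbf Y\succeq0$. This solution is unique up to scale. With the normalization $\operatorname{tr}(\mathbf{HY})=\operatorname{tr}\mathbf H$,*
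$$\frac\beta\psi\mathbf I\preceq\mathbf Y\preceq\frac\psi\beta\mathbf I,\qquad \frac2\psi\le\eta_c\operatorname{tr}\mathbf H\le\frac2\beta,\qquad \eta_c\lambda_1\le\frac2{1+\beta}.$$
*For every $\eta>\eta_c$, the variance $V_{S,M}$ grows exponentially in $T=S+M$.*

*Remark 3.2* (Examples). If $\|\mathbf x\|$ is constant, then $\mathbf Y=\mathbf I$ and $\eta_c=2/\operatorname{tr}\mathbf H$. If the coordinates are independent and centered, with kurtoses $\kappa_i$ bounded away from $1$ and $\infty$, substitution in (3.1) gives a diagonal solution:
$$Y_{ii}=\frac2{2-(\kappa_i-1)\eta_c\lambda_i},\qquad \eta_c\sum_i\lambda_iY_{ii}=2.$$
The condition $m<1$ of Anonymous (2027) implies $\eta<2/(\psi\operatorname{tr}\mathbf H)\le\eta_c$.

For $t\ge1$, define
$$\mathbf J_t=\min\{\mathbf I,t\eta\mathbf H\},\qquad d_1(t)=\operatorname{tr}\mathbf J_t,\qquad d_2(t)=\operatorname{tr}\mathbf J_t^2,\qquad \Delta_t=1-\frac\eta{\eta_c}+\frac{d_1(t)}t.$$
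Dominated convergence gives $d_1(t)=o(t)$.

**Theorem 3.3** (Closure up to the threshold). *For all $0<\eta\le\eta_c$, $T\ge1$ and trace-class $\mathbf D\succeq0$,*
$$\eta\sum_{t<T}\operatorname{tr}\big(\mathbf H\mathcal T^t(\mathbf D)\big)\asymp\frac{\operatorname{tr}(\mathbf J_T\mathbf D)}{\Delta_T}.$$
*In particular, $r_T\asymp\eta\operatorname{tr}(\mathbf J_T\mathbf\Sigma)/\Delta_T$.*

*Remark 3.4* (A finite horizon supplies its own margin). The term $d_1(T)/T$ measures feedback deposited in directions too slow to return it by time $T$. The proof balances the quadratic form of $\mathbf Y$ over the whole run. It applies Assumption 2.1 a fixed number of times, so the gap between $\beta$ and $\psi$ does not compound as it does when a renewal inequality is iterated.

## 4 Main Results

### 4.1 Risk on the whole stability interval

**Theorem 4.1** (Matching bounds without margin or warmup). *Let $0<\eta\le\eta_c$ and $T=S+M\ge4$. Then*
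$$V_{S,M}\asymp\mathcal F_{S,M}(\mathbf\Sigma)+\frac{\eta\operatorname{tr}(\mathbf J_T\mathbf\Sigma)}{\Delta_T}\,\mathcal F_{S,M}(\mathbf H).$$
*For full averaging, with $\chi_T=\dfrac{d_2(T)}{(1-\eta/\eta_c)T+d_1(T)}$,*
$$V_T\asymp\mathcal F_T(\mathbf\Sigma)+\eta\operatorname{tr}(\mathbf J_T\mathbf\Sigma)\,\chi_T,\qquad B_T\asymp B_T^{\rm mean}+\frac{\langle\mathbf e_0,\mathbf J_T\mathbf e_0\rangle}{\eta T}\chi_T\lesssim\frac{\|\mathbf e_0\|^2}{\eta T},$$
*and $\mathcal F_T(\mathbf\Sigma)\asymp\eta\sum_i\Sigma_{ii}\min\{T\delta_i,(T\delta_i)^{-1}\}$.*

*Remark 4.2.* With a fixed margin, $\Delta_T$ is of constant order, and for large $T$ this is the two-term law of Anonymous (2027). The factor $1/(1-\eta/\eta_c)$ stops growing once the margin falls below $d_1(T)/T$.

### 4.2 Critical SGD and benign overfitting

Suppose $\mathbf H$ has infinite rank. Fix $b\ge1$, write $\Lambda_k=\sum_{i>k}\lambda_i$, and set
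$$k_n=\min\{k\ge0:\Lambda_k\ge bn\lambda_{k+1}\},\qquad I_n=\min\Big\{1,\ \frac{k_n}n+\frac{n\sum_{i>k_n}\lambda_i^2}{\Lambda_{k_n}^2}\Big\},$$
with $I_n=1$ if $k_n=\infty$. For a suitable constant $b$, this is the variance term, capped at one, in the upper and lower bounds of Bartlett et al. (2020) for minimum-norm interpolation of $n$ samples with independent sub-Gaussian coordinates. Following them, call the spectrum *benign* if $I_n\to0$. Our proofs use only this definition.

**Theorem 4.3** (Equivalence with interpolation). *Let $\eta=\eta_c$ and $n_T=\lfloor d_1(T)/(2b)\rfloor$. For every initialization and all sufficiently large $T$,*
$$R_T\asymp\mathcal F_T(\mathbf\Sigma)+\frac{\operatorname{tr}\mathbf\Sigma}{\operatorname{tr}\mathbf H}\cdot\frac{d_2(T)}{d_1(T)},\qquad \frac{I_{n_T}}{8b}\le\frac{d_2(T)}{d_1(T)}\le32b\,I_{n_T}.$$
*Consequently $R_T$ is bounded, and $R_T\to0$ if and only if the spectrum is benign.*

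The ratio $d_2/d_1$ has order $1/\log T$ for $\lambda_i\asymp i^{-1}\log^{-\gamma}(i+1)$ with $\gamma>1$, and order one for every power law $i^{-p}$ with $p>1$. In both cases the last iterate has $r_T\asymp\eta_c\operatorname{tr}(\mathbf\Sigma)\,T/d_1(T)\to\infty$.

For normalized features, the failure on non-benign spectra is not an effect of rare runs.

**Proposition 4.4** (Individual runs). *Suppose also that $\|\mathbf x\|=1$ almost surely and $\mathbb E\varepsilon^4<\infty$. At $\eta=\eta_c=2$, the sequence $\|\bar{\mathbf e}_T\|_{\mathbf H}^2$ is uniformly integrable. It therefore tends to zero in probability if and only if the spectrum is benign.*

### 4.3 Power-law spectra and the critical window

Let $f(\tau)=\sum_i\tau\lambda_i/(1+\tau\lambda_i)$. This function is regularly varying with index $1/p$ when $\lambda_i\sim ci^{-p}$. Geometric decay gives index zero, which we write as $p=\infty$.

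For an exact constant we also require that $\mathbf Y$ can be rescaled so that $\mathbf Y-\mathbf I$ is compact. Both examples in Remark 3.2 qualify. So does the Gaussian-plus-atoms design of Anonymous (2027, Appendix G.1): sign symmetry and uniqueness make $\mathbf Y$ diagonal, and (3.1) then gives $Y_{ii}=\text{const}+O(\lambda_i)$. With this scaling, define
$$\sigma_*^2=\frac{\eta_c}2\operatorname{tr}(\mathbf{Y\Sigma}),\qquad \ell_T=\frac{f(2\eta_cT)}{2\eta_cT\operatorname{tr}(\mathbf{HY}^2)}.$$

**Theorem 4.5** (Limit law at the threshold). *Suppose $\mathbf H$ has infinite rank, $f$ is regularly varying with index $1/p$ for some $p\in(1,\infty]$, and $\mathbf Y-\mathbf I$ is compact. Put $\nu=1-1/p$, fix $z\in\mathbb R$, and run SGD for $T$ steps with $\eta=\eta_c(1+z\ell_T)$. For every initialization,*
$$\lim_{T\to\infty}R_T=2(2^\nu-1)\,\sigma_*^2\,E_{\nu,3}(z),\qquad E_{\nu,3}(z)=\sum_{k\ge0}\frac{z^k}{\Gamma(3+\nu k)}.$$
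*In particular, at $\eta=\eta_c$ one has $R_T\to(2^{1-1/p}-1)\sigma_*^2$.*

*Remark 4.6* (Tempered risk). We have $\sigma_*^2=\mathbb E\varepsilon^2$ for normalized features with arbitrary noise, and for independent coordinates with independent noise. In these cases, at $\eta_c$,
$$\frac{\mathbb EL(\bar{\mathbf w}_T)}{L(\mathbf w^*)}\longrightarrow2^{2-1/p}-1\in(1,3].$$
This is tempered behavior in the sense of Mallinar et al. (2022), whose corresponding ratio for ridgeless regression is $p$. Below the threshold, the decay of $\Sigma_{ii}$ can determine the rate. At the threshold, the noise enters only through $\sigma_*^2$.

### 4.4 Other averaging rules

**Theorem 4.7** (Logarithmic averaging is optimal). *Let $T\ge2$.*

*(i) If $\alpha_t\propto1/(t+1)$, then for every spectrum and every $0<\eta\le\eta_c$,*
$$R_\alpha\le2(B_\alpha+V_\alpha)\lesssim\frac{\eta\operatorname{tr}\mathbf\Sigma}{\log T}+\frac{\|\mathbf e_0\|^2}{\eta\log^2T}.$$

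*(ii) If $\eta=\eta_c$ and $\mathbf e_0\ne0$, then every readout satisfies*
$$B_\alpha+V_\alpha\ge c\Big(\sum_{t=1}^T\frac{d_1(t)}{t\,d_2(t)}\Big)^{-1}.$$
*For $\lambda_i\asymp i^{-p}$ with $p>1$, the right side has order $1/\log T$.*

The sum $B_\alpha+V_\alpha$ is the mean of the risks from initial errors $\mathbf e_0$ and $-\mathbf e_0$. It equals $R_\alpha$ when $\mathbb E[\varepsilon\mid\mathbf x]=0$.

## 5 Conclusion

Averaged SGD has an effective margin $1-\eta/\eta_c+d_1(T)/T$, which remains positive at the stability threshold. This gives matching bounds throughout the stable range. At its endpoint, uniform averaging succeeds on the same spectra as minimum-norm interpolation, while logarithmic averaging succeeds on all of them.

## A Related Work

**Risk bounds for averaged SGD.** Zou et al. (2021) give dimension-free upper and lower bounds under a trace condition on the stepsize. Anonymous (2027) allows directional noise and enlarges the stepsize range by at most a factor of two. Zhao et al. (2026) match the total risk of tail averaging under a feedback condition, which they verify for suitably chosen stepsizes. Our bounds extend to the exact threshold and are uniform up to it.

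**The stability threshold.** The Gaussian threshold is classical in adaptive filtering (Feuer & Weinstein, 1985); see also Valeyre (2026). Défossez & Bach (2015) characterize it for general finite-dimensional designs. Volterra equations (Paquette et al., 2021) and generating functions (Velikanov et al., 2023; Yarotsky & Velikanov, 2024) describe the loss in solvable models. Steinerberger (2021) averages random reflections, which is the normalized critical case, for noiseless finite-dimensional systems. We know of no earlier analysis of the noisy averaged risk at the threshold in infinite dimension, or of its link to interpolation.

**Borrowed ideas.** Proposition 3.1 is a Perron–Frobenius argument. The last step of Appendix C.1 is the truncated-mean bound for renewal functions (Erickson, 1973). Mittag-Leffler limits are familiar from nearly critical heavy-tailed renewal equations (Jaisson & Rosenbaum, 2016). Logarithmic weights are familiar from the almost sure central limit theorem (Brosamler, 1988).

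## B Proof of Proposition 3.1

For bounded symmetric $\mathbf X$, let $|\mathbf X|_*$ be the trace norm of $\mathbf H^{1/2}\mathbf{XH}^{1/2}$. Then
$$\pm\mathcal M(\mathbf X)\preceq\psi|\mathbf X|_*\mathbf H,\qquad \pm\mathcal N(\mathbf X)\preceq\psi|\mathbf X|_*\mathbf H.\tag{B.1}$$
If $\mathbf X$ involves finitely many coordinates, this follows by splitting $\mathbf H^{1/2}\mathbf{XH}^{1/2}$ into its positive and negative parts. The general case follows by coordinate truncation and dominated convergence, since $\mathbb E\|\mathbf x\|^4\le\psi(\operatorname{tr}\mathbf H)^2$.

Truncation to $k$ coordinates changes $\mathbf X$ by at most $2\|\mathbf X\|(\Lambda_k\operatorname{tr}\mathbf H)^{1/2}$ in $|\cdot|_*$. Every order interval $\{0\preceq\mathbf X\preceq C\mathbf I\}$ is therefore compact in this norm.

For $\theta\ge0$, define the positive map
$$\mathcal R_\theta(\mathbf X)=\int_0^\infty e^{-\theta u}e^{-u\mathbf H}\mathbf Xe^{-u\mathbf H}\,du.$$
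Its entries are $X_{ij}/(\theta+\lambda_i+\lambda_j)$, so it inverts $\theta+\mathcal S$. Since $\mathcal R_0(\mathbf H)=\mathbf I/2$, every bounded $\mathbf X\succeq0$ satisfies
$$\tfrac\beta2\operatorname{tr}(\mathbf{HX})\mathbf I\preceq\mathcal R_0\mathcal M(\mathbf X)\preceq\tfrac\psi2\operatorname{tr}(\mathbf{HX})\mathbf I.\tag{B.2}$$

**Existence.** Consider the compact convex set $\{0\preceq\mathbf X\preceq(\psi/\beta)\mathbf I:\operatorname{tr}(\mathbf{HX})=\operatorname{tr}\mathbf H\}$. Apply $\mathcal R_0\mathcal M$ and rescale to restore the trace constraint. By (B.1) and (B.2) this is a continuous self-map, so Schauder's theorem gives $\mathbf Y=\eta_c\mathcal R_0\mathcal M(\mathbf Y)$ for some $\eta_c>0$. This is (3.1), and (B.2) gives the bounds on $\mathbf Y$ and $\eta_c\operatorname{tr}\mathbf H$. The $(1,1)$ entry of (3.1) gives $2\lambda_1Y_{11}\ge\eta_c(1+\beta)\lambda_1^2Y_{11}$, which is the bound on $\eta_c\lambda_1$. Note also that $\eta_c\mathcal M(\mathbf Y)\asymp\mathbf H$.

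**Uniqueness.** Suppose $\mathcal S(\mathbf X)=\eta'\mathcal M(\mathbf X)$ with $\mathbf X\succeq0$ bounded and nonzero. Pairing with $\mathbf Y$ gives $\eta'=\eta_c$. Let $c$ be the largest number with $\mathbf X-c\mathbf Y\succeq0$. If this difference were nonzero, (B.2) would bound it below by a positive multiple of $\mathbf I$, contradicting maximality.

**Divergence.** Put $\mathbf Y_\theta=\eta_c\mathcal R_\theta\mathcal M(\mathbf Y)$. The integral formula gives
$$\mathbf Y_\theta\asymp\mathbf H(\theta+2\mathbf H)^{-1},\qquad \mathbf Y-\mathbf Y_\theta\asymp\theta(\theta+2\mathbf H)^{-1}.$$
Hence $\mathcal M(\mathbf Y-\mathbf Y_\theta)\asymp\theta f(2/\theta)\mathbf H$, and $\theta f(2/\theta)\to0$ as $\theta\downarrow0$. Since $\mathcal S(\mathbf Y_\theta)=\eta_c\mathcal M(\mathbf Y)-\theta\mathbf Y_\theta$,
$$\mathcal T(\mathbf Y_\theta)=(1+\eta\theta)\mathbf Y_\theta+\eta(\eta-\eta_c)\mathcal M(\mathbf Y)-\eta^2\mathcal M(\mathbf Y-\mathbf Y_\theta).\tag{B.3}$$
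For $\eta>\eta_c$ and small $\theta>0$, we obtain $\mathcal T(\mathbf Y_\theta)\succeq(1+\eta\theta)\mathbf Y_\theta$. Because $\mathbf Y_\theta\lesssim\mathbf H/\theta$, it follows that $r_t\ge c(1+\eta\theta)^t$ for $t\ge1$. The term $s=T-2$ of (2.3), where $\mathbf K_s=\mathbf I/M$, gives $V_{S,M}\ge cT^{-2}(1+\eta\theta)^T$ for $T\ge3$. ∎

## C Feedback Closure and Risk Bounds

For $\eta\le\eta_c$, Proposition 3.1 keeps $a_i$ bounded away from $-1$. Thus, for $t\ge1$,
$$1-a_i^t\asymp\min\{1,t\delta_i\}\asymp\sum_{s<t}\delta_ia_i^{2s}.\tag{C.1}$$

### C.1 Proof of Theorem 3.3

Let $\mu=1-\eta/\eta_c$. From (3.1),
$$\mathbf Y-\mathcal T(\mathbf Y)=\mu\eta\eta_c\mathcal M(\mathbf Y)\asymp\mu\eta\mathbf H.$$
Also $\eta^2\mathcal N(\mathbf Y)\asymp(1-\mu)\eta\mathbf H$. Adding the two relations gives $\mathbf Y-\mathbf{AYA}\asymp\eta\mathbf H$. Telescoping and (C.1) then give $\mathbf Y-\mathbf A^n\mathbf{YA}^n\asymp\mathbf J_n$.

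Put $\mathbf X_t=\mathcal T^t(\mathbf D)$ and $\rho_t=\eta\operatorname{tr}(\mathbf{HX}_t)$. Split
$$\operatorname{tr}\big((\mathbf Y-\mathbf A^n\mathbf{YA}^n)\mathbf D\big)=\operatorname{tr}\big(\mathbf Y(\mathbf D-\mathbf X_n)\big)+\operatorname{tr}\big(\mathbf Y(\mathbf X_n-\mathbf A^n\mathbf{DA}^n)\big).$$
The first term on the right equals $\sum_{s<n}\operatorname{tr}((\mathbf Y-\mathcal T\mathbf Y)\mathbf X_s)\asymp\mu\sum_{s<n}\rho_s$. Unrolling $\mathcal T$, the second equals
$$\eta^2\sum_{s<n}\operatorname{tr}\big(\mathbf{YA}^{n-1-s}\mathcal N(\mathbf X_s)\mathbf A^{n-1-s}\big)\asymp\sum_{s<n}\rho_s\,\eta\operatorname{tr}(\mathbf{HA}^{2(n-1-s)}).$$
With $q_j=\mu+\eta\operatorname{tr}(\mathbf{HA}^{2j})$, we have shown
$$\sum_{s<n}q_{n-1-s}\rho_s\asymp\operatorname{tr}(\mathbf J_n\mathbf D).$$

Write $P_n=\sum_{s<n}\rho_s$, and sum the last display over $1\le n\le N$. Since $(n/N)\mathbf J_N\preceq\mathbf J_n\preceq\mathbf J_N$,
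$$\sum_{j<N}q_jP_{N-j}\asymp N\operatorname{tr}(\mathbf J_N\mathbf D).$$
The sequence $P_n$ is nondecreasing, and $\sum_{j<T}q_j\asymp T\Delta_T$ by (C.1). Taking $N=T$ gives $P_T\Delta_T\gtrsim\operatorname{tr}(\mathbf J_T\mathbf D)$. Taking $N=2T$, keeping only $j<T$, and using $\mathbf J_{2T}\preceq2\mathbf J_T$ gives the reverse inequality. ∎

### C.2 Proof of Theorem 4.1

Let $n=\lfloor T/4\rfloor\ge T/8$. Then $\mathbf J_n\succeq\mathbf J_T/8$ and $\Delta_n\le8\Delta_T$. The sums in Theorem 3.3 at horizons $n$ and $T$ are therefore comparable. In particular $r_n\asymp r_T$.

The tail kernel has entries
$$K_{s,i}=\frac{a_i^{S-1-s}(1-a_i^M)}{M\delta_i}\quad(s<S),\qquad K_{s,i}=\frac{1-a_i^{T-1-s}}{M\delta_i}\quad(s\ge S).$$
For $s<n$ we claim $|K_{s,i}|\lesssim|K_{s+n,i}|$. If $s+n<S$, this follows from $|a_i|\le1$. Otherwise $T-1-s-n\ge T/2$, so $|K_{s+n,i}|\asymp\min\{1,T\delta_i\}/(M\delta_i)$, which dominates every $|K_{s,i}|$ up to a constant.

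Hence $\sum_{s\ge n}g_s\asymp\sum_sg_s=2\mathcal F_{S,M}(\mathbf H)$. Monotonicity of $r_s$ gives $\sum_sg_sr_s\asymp r_T\mathcal F_{S,M}(\mathbf H)$. With (2.3) and Theorem 3.3, this proves the tail-average bound.

For full averaging,
$$\mathcal F_T(\mathbf Q)=\frac1{2T^2}\sum_i\frac{Q_{ii}}{\lambda_i}\sum_{l=1}^{T-1}(1-a_i^l)^2\asymp\frac1T\sum_i\frac{Q_{ii}}{\lambda_i}\min\{1,T\delta_i\}^2.$$
This gives the formulas for $\mathcal F_T(\mathbf\Sigma)$ and $V_T$. Moreover $g_s\lesssim d_2(T)/T^2$, with the reverse inequality for $s<n$. Theorem 3.3 with $\mathbf D=\mathbf e_0\otimes\mathbf e_0$ now gives the formula for $B_T$. Its final bound follows from $\chi_T\le1$ and $\lambda_i\min\{1,(T\delta_i)^{-2}\}\le1/(\eta T)$. ∎

## D Comparison with Interpolation

### D.1 Proof of Theorem 4.3

At $\eta_c$ we have $\chi_T=d_2/d_1$ and $\eta_c\asymp1/\operatorname{tr}\mathbf H$. Dominated convergence gives $\operatorname{tr}(\mathbf J_T\mathbf\Sigma)\to\operatorname{tr}\mathbf\Sigma$ and $\mathcal F_T(\mathbf\Sigma)\to0$. Also $V_T\ge c/d_1(T)$ and $B_T=O(1/T)$, so $B_T=o(V_T)$. Theorem 4.1 and (2.1) give the estimate for $R_T$.

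For the comparison, put $\tau=\eta_cT$ and $n=n_T\ge1$, so that $2bn\le d_1\le4bn$. When $k_n<\infty$, set
$$\tau_*=bn/\Lambda_{k_n},\qquad Q=\sum_{i>k_n}(\tau_*\lambda_i)^2.$$
Then $\tau_*\lambda_i\le1$ for $i>k_n$, and $I_n=\min\{1,(k_n+Q/b^2)/n\}$.

*Upper bound on $I_n$.* We may assume $d_2/d_1\le1/4$, since otherwise the claim is trivial. Let $k=\#\{i:\tau\lambda_i>1\}$, so $k\le d_2\le bn$. Then
$$\tau\Lambda_k=d_1-k\ge bn\ge bn\tau\lambda_{k+1}.$$
Thus $k_n\le k$ and $\tau_*\le\tau$, which gives $Q\le d_2$. Therefore $I_n\le2d_2/n\le8b\,d_2/d_1$.

*Lower bound on $I_n$.* We may assume $I_n<1/(16b)$, so $Q<bn/16$. Since $\min\{1,u\}\ge u-u^2$,
$$\sum_i\min\{1,8\tau_*\lambda_i\}\ge8bn-64Q>4bn\ge d_1.$$
Hence $\tau<8\tau_*$, and $d_2\le k_n+64Q\le64b^2nI_n\le32b\,d_1I_n$.

Finally, $d_1(T)\to\infty$ and $0\le d_1(T+1)-d_1(T)\le d_1(T)/T\to0$. So $n_T$ takes every sufficiently large integer value, and $I_{n_T}\to0$ if and only if $I_n\to0$. ∎

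### D.2 Proof of Proposition 4.4

Since $B_T\to0$, it suffices to bound $\mathbb E\|\bar{\mathbf v}_T\|_{\mathbf H}^4$ uniformly. We use the Hilbert-space Burkholder–Rosenthal inequality (Pinelis, 1994). For a martingale $Z$ starting at zero, with predictable quadratic variation $\langle Z\rangle$, it states
$$\mathbb E\max_t\|Z_t\|^4\le C\big(\mathbb E\langle Z\rangle^2+\mathbb E\max_t\|Z_{t+1}-Z_t\|^4\big).$$

The operator $\mathbf U_t=\mathbf I-2\mathbf x_t\otimes\mathbf x_t$ is orthogonal, and $\mathbf v_{t+1}=\mathbf U_t(\mathbf v_t-2\varepsilon_t\mathbf x_t)$. Thus $(\mathbf U_{t-1}\cdots\mathbf U_0)^{-1}\mathbf v_t$ is a martingale whose increments have norm $2|\varepsilon_t|$. Consequently $W=T+\max_{t\le T}\|\mathbf v_t\|^2$ satisfies $\|W\|_{L^2}\le CT$.

Let $N=\sum_{t<T}\|\mathbf v_t\|_{\mathbf H}^2$. Restart the bias–noise decomposition at time $s$ and apply Theorem 3.3 to both parts. This gives
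$$\mathbb E\Big[\sum_{t=s}^{T-1}\|\mathbf v_t\|_{\mathbf H}^2\,\Big|\,\mathbf v_s\Big]\le C(\|\mathbf v_s\|^2+T)\frac T{d_1(T)}.$$
Expanding $N^2$ yields $\mathbb EN^2\le C(T/d_1)\mathbb E[NW]$, so $\|N\|_{L^2}\le CT^2/d_1$.

Now $\bar{\mathbf v}_T=2\sum_s\mathbf K_s\boldsymbol\xi_s$, with martingale differences $\boldsymbol\xi_s=(\mathbf H-\mathbf x_s\otimes\mathbf x_s)\mathbf v_s+\varepsilon_s\mathbf x_s$. In the $\mathbf H$-norm, its predictable quadratic variation is at most $Cd_2N/T^2+C\mathcal F_T(\mathbf\Sigma)$, which is bounded in $L^2$. Since $\|\mathbf{HK}_s^2\|\le C/T$, the expected fourth power of its largest increment is at most $C(\mathbb EW^2+T\mathbb E\varepsilon^4)/T^2\le C$. The inequality above completes the proof. ∎

These hypotheses can be met for any unit-trace spectrum whose eigenvalues come in equal pairs. Take $\mathbf x=\mathbf H^{1/2}\mathbf z$, where $\mathbf z$ consists of independent blocks $\sqrt2(\cos\phi_j,\sin\phi_j)$ with uniform angles. Linear forms have kurtosis at most $3$, so $\psi=3$ works. For unit vectors $\mathbf u,\mathbf u'$, let $\mathbf Q$ be the symmetric part of $\mathbf u\otimes\mathbf u'$. Its diagonal $2\times2$ blocks have nonpositive determinant, which gives $\operatorname{Var}\langle\mathbf z,\mathbf{Qz}\rangle\ge\|\mathbf Q\|_F^2/2\ge1/4$. Hence $\beta=1/4$ works.

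## E Proof of Theorem 4.5

Write $f_T=f(2\eta_cT)$, and note that $\ell_T\to0$. Fix a large $\zeta>0$, with $\zeta^\nu>z$, and put
$$\omega=e^{-\zeta/T},\qquad \theta=\frac{\omega^{-1}-1}\eta\sim\frac\zeta{\eta_cT},\qquad \mathbf G=(1-\omega)\sum_{t\ge0}\omega^t\mathbf C_t.$$
All limits are taken as $T\to\infty$. Regular variation gives $f(2/\theta)\sim\zeta^{\nu-1}f_T$.

**Step 1: the transform is finite.** Apply (B.3) at $\theta/2$. Its middle term is at most $C|z|(f_T/T)\mathbf H$, and the subtracted term is at least $c\zeta^\nu(f_T/T)\mathbf H$ for large $T$. Here $c,C$ do not depend on $\zeta$. So for all sufficiently large $\zeta$, and then large $T$,
$$\mathcal T(\mathbf Y_{\theta/2})\preceq(1+\eta\theta/2)\mathbf Y_{\theta/2}.$$
Since $\mathbf Y_{\theta/2}\succeq c\mathbf H$, the sequence $r_t$ grows at most like $(1+\eta\theta/2)^t$. So does $\operatorname{tr}\mathbf C_t$, because $\operatorname{tr}\mathbf C_{t+1}\le\operatorname{tr}\mathbf C_t+C(1+r_t)$. As $\omega=1/(1+\eta\theta)$, the operator $\mathbf G$ is trace class. Summing the covariance recursion gives
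$$\theta\mathbf G+\mathcal S(\mathbf G)=\eta\mathcal M(\mathbf G)+\eta\mathbf\Sigma.\tag{E.1}$$

**Step 2: its shape converges.** Let $\kappa=\operatorname{tr}(\mathbf{HG})/\operatorname{tr}(\mathbf{HY})$. Monotonicity gives $\mathbf G\succeq\omega^t\mathbf C_t$ for each $t$. For fixed $t$, the quantity $r_t$ is continuous in $\eta$, and at $\eta_c$ it diverges with $t$ by Theorem 3.3. Hence $\kappa\to\infty$.

By (E.1),
$$\mathbf G/\kappa=\eta\mathcal R_\theta\mathcal M(\mathbf G/\kappa)+\eta\mathcal R_\theta(\mathbf\Sigma)/\kappa.\tag{E.2}$$
The first term lies in a fixed order interval. The second has $|\cdot|_*$-norm at most $\eta\operatorname{tr}\mathbf\Sigma/(2\kappa)$. Thus $\mathbf G/\kappa$ is precompact in $|\cdot|_*$.

By (E.1) and (B.1), every limit point is a bounded positive solution of (3.1) with the same $\mathbf H$-trace as $\mathbf Y$. Uniqueness gives $|\mathbf G/\kappa-\mathbf Y|_*\to0$. By (B.1) and the lower comparison in Assumption 2.1,
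$$\mathcal M(\mathbf G)=(1+o(1))\kappa\mathcal M(\mathbf Y),\qquad \mathcal N(\mathbf G)=(1+o(1))\kappa\mathcal N(\mathbf Y),\tag{E.3}$$
in the sense of two-sided semidefinite bounds.

**Step 3: its size.** Pair (E.1) with $\mathbf Y$ and use (3.1):
$$\theta\operatorname{tr}(\mathbf{YG})+(\eta_c-\eta)\operatorname{tr}(\mathbf Y\mathcal M(\mathbf G))=\eta\operatorname{tr}(\mathbf{Y\Sigma}).\tag{E.4}$$
Since $\eta_c\operatorname{tr}(\mathbf Y\mathcal M(\mathbf Y))=2\operatorname{tr}(\mathbf{HY}^2)$, the second term is $-(z+o(1))\kappa f_T/(\eta_cT)$.

For the first term, note that $\theta\operatorname{tr}\mathcal R_\theta(\mathbf\Sigma)=\sum_i\theta\Sigma_{ii}/(\theta+2\lambda_i)\to0$. So (E.2) and (E.3) give
$$\theta\operatorname{tr}(\mathbf{YG})=(1+o(1))\kappa\theta\operatorname{tr}(\mathbf{YY}_\theta)+o(1).$$
Because $Y_{ii}\to1$, we have $\operatorname{tr}\mathbf Y_\theta=\sum_i2\lambda_iY_{ii}/(\theta+2\lambda_i)\sim f(2/\theta)\to\infty$. Write $\mathbf Y-\mathbf I$ as a finite-rank operator plus one of arbitrarily small norm. Since $0\preceq\mathbf Y_\theta\preceq\mathbf Y$, this shows $\operatorname{tr}(\mathbf{YY}_\theta)\sim\operatorname{tr}\mathbf Y_\theta$. Substitution in (E.4) yields
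$$\frac{\kappa f_T}{\eta_cT}\longrightarrow\frac{2\sigma_*^2}{\zeta^\nu-z}.\tag{E.5}$$

**Step 4: the readout.** At the current stepsize, (2.2) reads
$$2t^2V_t=\sum_{l=1}^{t-1}\sum_i\frac{(1-a_i^l)^2}{\lambda_i}\big(\mathbf\Sigma+\mathcal N(\mathbf C_{t-1-l})\big)_{ii}.$$
This is nondecreasing in $t$. Its generating function is
$$\sum_t\omega^tt^2V_t=\frac\omega{2(1-\omega)^2}\sum_i\frac{c_i}{\lambda_i}\big(\mathbf\Sigma+\mathcal N(\mathbf G)\big)_{ii},$$
where
$$c_i=(1-\omega)\sum_{l\ge1}\omega^l(1-a_i^l)^2=\frac{2\lambda_i}{\theta+\lambda_i}-\frac{\lambda_i(2-\delta_i)}{\theta+\lambda_i(2-\delta_i)}.$$
We have $0\le c_i\le2\lambda_i/(\theta+\lambda_i)$, so $\sum_ic_i\Sigma_{ii}/\lambda_i=o(T)$. Since $\delta_i\to0$ and finitely many indices contribute only $O(1)$,
$$\sum_ic_i=2f(1/\theta)-(1+o(1))f(2/\theta)\sim(2^\nu-1)\zeta^{\nu-1}f_T.$$
By (3.1), $\mathcal N(\mathbf Y)_{ii}/\lambda_i=Y_{ii}(2/\eta_c-\lambda_i)$, which tends to $2/\eta_c$ as $i\to\infty$. Combining these facts with (E.3) and (E.5),
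$$T^{-3}\sum_te^{-\zeta t/T}t^2V_t\longrightarrow2(2^\nu-1)\sigma_*^2\,\frac{\zeta^{\nu-3}}{\zeta^\nu-z}.$$

Termwise integration shows that the last fraction is the Laplace transform of $u^2E_{\nu,3}(zu^\nu)$. Convergence of Laplace transforms of positive measures for all large $\zeta$ implies vague convergence (Feller, 1971, XIII.1). The densities $u\mapsto T^{-2}\lfloor uT\rfloor^2V_{\lfloor uT\rfloor}$ are monotone and the limiting density is continuous, so they converge pointwise. Taking $u=1$ gives the stated limit for $V_T$.

**Step 5: the bias.** Suppose $\mathbf e_0\ne0$. Steps 1–3 apply equally with $\mathbf e_0\otimes\mathbf e_0$ in place of $\mathbf\Sigma$. Together with $\mathbf G\succeq\omega^T\mathbf C_T$, they give $\sum_{t<T}\operatorname{tr}(\mathbf{HD}_t)=O(T/f_T)$. For large $T$, the product $\eta\lambda_1$ stays away from $2$, so $g_s=O(f_T/T^2)$ and $B_T^{\rm mean}=O(1/T)$. Hence $B_T=O(1/T)$, and (2.1) transfers the limit to $R_T$. ∎

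## F Proof of Theorem 4.7

### F.1 Upper bound

Let $h=\sum_{t<T}(t+1)^{-1}\ge\log T$, so that $\alpha_t=1/(h(t+1))$. Then
$$|\delta_iK_{s,i}|\le\frac1h\sum_{j\ge0}\frac{\delta_i|a_i|^j}{s+2+j}.$$
Bound this sum once by using its smallest denominator, and once by Cauchy–Schwarz. The two estimates give
$$(\delta_iK_{s,i})^2\lesssim\frac{\min\{1,(s+1)\delta_i\}}{h^2(s+1)^2},\qquad g_s\lesssim\frac{d_1(s+1)}{h^2(s+1)^2}.$$
The first inequality gives $\mathcal F_\alpha(\mathbf\Sigma)\lesssim\eta\operatorname{tr}\mathbf\Sigma/h$. By Theorem 3.3, $r_s\lesssim\eta\operatorname{tr}(\mathbf\Sigma)(s+1)/d_1(s+1)$. Hence also $\sum_sg_sr_s\lesssim\eta\operatorname{tr}\mathbf\Sigma/h$.

For the bias, Cauchy–Schwarz gives $\lambda_i(\sum_t\alpha_ta_i^t)^2\lesssim1/(\eta h^2)$. By Theorem 3.3, the indices $2^j\le s+1<2^{j+1}$ contribute $\lesssim2^{-j}\|\mathbf e_0\|^2/(\eta h^2)$ to $\sum_sg_s\operatorname{tr}(\mathbf{HD}_s)$. Summing over $j$ and using (2.3) proves (i).

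### F.2 Lower bound

At $\eta_c$, Theorem 3.3 gives $r_s\ge c(s+1)/d_1(s+1)$ for $s\ge1$. For $s=0$ we use $\operatorname{tr}(\mathbf{HD}_0)>0$ instead. By (2.3),
$$B_\alpha+V_\alpha\ge c\sum_s\frac{s+1}{d_1(s+1)}\sum_i(\delta_iK_{s,i})^2.\tag{F.1}$$

Choose $j$ with $e_{0,j}\ne0$, and put $\varphi(t)=1-a_j^t$. If $\sum_t\alpha_t\varphi(t)<1/2$, then $B_\alpha^{\rm mean}\ge\lambda_je_{0,j}^2/8$. The claim then follows, because the sum in (ii) is at least one. So assume $\sum_t\alpha_t\varphi(t)\ge1/2$.

We distribute $\varphi$ over the spectral directions. With $J_{t,i}=\min\{1,t\delta_i\}$, define
$$u_i(0)=0,\qquad u_i(t)=\varphi(t)\frac{J_{t,i}^2}{d_2(t)}\quad(t\ge1),\qquad m_{s,i}=u_i(s)+\frac{u_i(s+1)-u_i(s)}{\delta_i}.$$
Then $\sum_iu_i(t)=\varphi(t)$ and $u_i(s+1)=a_iu_i(s)+\delta_im_{s,i}$. Solving this recursion gives
$$\sum_t\alpha_t\varphi(t)=\sum_{s,i}\delta_iK_{s,i}\,m_{s,i}.\tag{F.2}$$

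For $s\ge1$, both $J_{s+1,i}^2/J_{s,i}^2$ and $d_2(s+1)/d_2(s)$ lie in $[1,(1+1/s)^2]$. Also $|\varphi|\le2$ and $|\varphi(s+1)-\varphi(s)|\le C/(s+1)$. Therefore
$$|m_{s,i}|\le C\frac{J_{s+1,i}^2}{d_2(s+1)}\Big(1+\frac1{(s+1)\delta_i}\Big)\le2C\frac{J_{s+1,i}}{d_2(s+1)},$$
and the same bound is immediate for $s=0$. Thus $\sum_im_{s,i}^2\le C/d_2(s+1)$. Applying Cauchy–Schwarz to (F.2), with the weights in (F.1), gives
$$\frac14\le C(B_\alpha+V_\alpha)\sum_{t=1}^T\frac{d_1(t)}{t\,d_2(t)}.$$
For $\lambda_i\asymp i^{-p}$, both $d_1(t)$ and $d_2(t)$ have order $t^{1/p}$, so the sum has order $\log T$. ∎

## G Limitations and Future Directions

Apart from Proposition 4.4, the results concern expected risk. When $\|\mathbf x\|$ fluctuates, rare trajectories may dominate that expectation. The equivalence with interpolation compares spectral quantities up to constants and does not couple the two estimators.

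The exact limit in Theorem 4.5 needs regular variation and compactness of $\mathbf Y-\mathbf I$, while the other results need neither. For tail averaging we characterize the variance but not the bias. The two bounds in Theorem 4.7 match when $d_2/d_1$ is bounded below, and need not match on benign spectra. We have not treated the critical behavior of stochastic heavy-ball.
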